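# Satisficing Can Require Doubly Exponentially Slow Learning to Find ε-Pareto Efficient Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents using the S-Algorithm repeat an action that meets their aspirations and otherwise play randomly. Crandall and Goodrich (2004) bound the learning rate $\lambda$ at which such agents find ε-pareto efficient solutions. For $n$ agents with $m$ actions each, their bound on the memory $1/(1-\lambda)$ is proportional to $N=m^n$, up to a reachability factor that they leave unestimated. We determine the worst case over *trap-free* games, in which, informally, a mutually satisficing solution remains reachable from every joint action. A memory of order $N\cdot N^{N/m}$ makes it unlikely that the agents settle on an ε-dominated solution. Conversely, there is a constant $c>0$ such that, for large $N$ and every memory up to $(cN)^{N/m}$, some trap-free game makes this outcome almost certain. These games have payoffs in $[0,1]$ and $\varepsilon=1/50$. The required memory is therefore doubly exponential in the number of agents, and superexponential in the number of actions even for two agents. Sufficiently rare trembles in aspirations do not remove the failure.

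## Introduction

Agents that interact repeatedly often observe nothing but their own payoffs. Satisficing lets them bargain anyway. Each agent starts with a high aspiration, lowers it gradually, and searches at random until its payoff is acceptable. If aspirations fall slowly enough, the agents should find an efficient solution before they become willing to accept an inefficient one. The usefulness of the method depends on how slow is slow enough.

Crandall and Goodrich (2004) address this question for the S-Algorithm of Stimpson and Goodrich (2003). Let $N=m^n$ be the number of joint actions and $\Delta$ the range of payoffs. Their sufficient condition for reaching an ε-pareto efficient solution with probability $q$ is approximately

$$\frac1{1-\lambda}\ \ge\ \frac{N\Delta}{\rho\,\varepsilon}\,\ln\frac1{1-q}. \tag{1}$$

Here $\rho$ is the fraction of the relevant time steps in which a mutually satisficing efficient solution has a chance of being played. They observe that $\rho$ can vanish when play is trapped away from such solutions, and they set those games aside. For the other games they read (1) as exponential in $n$ and polynomial in $m$.

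In this paper, we show that excluding traps gives a much weaker guarantee. The quantity that governs the worst case is

$$K=m^{\,n m^{n-1}}=N^{N/m}.$$

In trap-free games, a memory of order $NK$ suffices to avoid settling on ε-dominated solutions (Theorem 1). With aspirations held fixed, $1/K$ is exactly the smallest possible probability of the most likely route to agreement (Theorem 2).

Our main results are matching lower bounds for large $N$ and high initial aspirations. In one trap-free game, the expected time to settle is at least $(cN)^{N/m}$ for every learning rate (Theorem 3). For each memory up to $(cN)^{N/m}$, some trap-free game makes the agents settle on a $\frac1{50}$-dominated solution with probability $1-O(N^{-1/8})$ (Theorem 4). This failure persists when aspirations tremble sufficiently rarely (Theorem 5).

## Related Literature

The S-Algorithm descends from the aspiration dynamics of Karandikar *et al.* (1998). Later payoff-based rules reach efficient outcomes in coordination games (Chasparis, Arapostathis, & Shamma 2013), two-agent games (Arieli & Babichenko 2012), and interdependent games (Marden, Young, & Pao 2014). Those guarantees are asymptotic in a tuning parameter.

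Yongacoglu *et al.* (2024) study the Markov chain in which best-responding agents stay and all others randomize. They characterize its convergence by reachability, using the positive probability of a shortest route. Counting states bounds that probability below by $N^{-N}$. Our Lemma 2 improves this to $N^{-N/m}$ for any notion of satisfaction, including theirs. We know of no earlier doubly exponential lower bound for satisficing.

Lower bounds are known for other dynamics. Hart and Mansour (2010) show that uncoupled procedures can need time exponential in $n$ to reach Nash equilibrium. The closest result in spirit is that of Anagnostides *et al.* (2026), who use long induced paths in the hypercube to prove a doubly exponential lower bound for fictitious play in potential games. We also force play along a long path. In our setting, however, many agents randomize at once, so the path must be built from subcubes that offer no shortcuts.

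Two combinatorial ideas are borrowed. Lemma 1 adapts the linear independence argument of Aharoni and Holzman for irredundant families of subcubes (see Ellis 2010, Proposition 2). Our staircase traverses one facet at a time, as do the reflected Gray code and the cube of Klee and Minty (1972).

## Terms and Definitions

There are $n\ge2$ agents, each with actions $\{1,\dots,m\}$, where $m\ge2$. The set of joint actions is $A$, and $u_i(a)$ is the payoff to agent $i$ at $a\in A$. Inequalities between vectors are coordinatewise. Constants $c,C>0$ and constants in $O(\cdot)$ are absolute.

**Definition 1 - ε-Pareto Efficient** A joint action $a$ is *ε-dominated* if some $b\in A$ has $u_i(b)>u_i(a)+\varepsilon$ for all $i$. Otherwise it is *ε-pareto efficient* (ε-PE).

| At time $t$, agent $i$ has aspiration $\alpha_i^t$ and the joint action is $a^t$. |
|---|
| 1. The agent is *satisfied* if $u_i(a^t)\ge\alpha_i^t$. |
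| 2. If satisfied, it repeats its action. Otherwise it draws its next action uniformly and independently. |
| 3. It sets $\alpha_i^{t+1}=\lambda\alpha_i^t+(1-\lambda)u_i(a^t)$. |

Table 1: The S-Algorithm with learning rate $\lambda\in(0,1]$.

All agents follow Table 1. We call $\tau=1/(1-\lambda)$ the *memory*. The agents *settle* at the first time all of them are satisfied, after which they repeat that joint action forever. Our results on the S-Algorithm hold for every initial joint action.

For a set $F$ of agents, the *subcube* $Q(a,F)$ consists of the joint actions that agree with $a$ outside $F$. Its *dimension* is $|F|$. If $F$ is the set of dissatisfied agents at time $t$, then $a^{t+1}$ is uniform on $Q(a^t,F)$. The *parity* of $a$ is that of $\sum_i a_i$. Each parity occupies at least a third of any subcube of positive dimension.

**Definition 2 - Pattern** A *pattern* $U$ assigns a set $U(a)$ of dissatisfied agents to each $a\in A$. Its Markov chain moves from $a$ to a uniform point of $Q(a,U(a))$. The pattern is *trap-free* if the chain can reach some $b$ with $U(b)=\emptyset$ from every start.

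The depth of an aspiration vector below the pareto boundary is

$$g(\alpha)=\max_{a}\min_i\,(u_i(a)-\alpha_i).$$

The factor $\rho$ in (1) depends on the course of play, so we replace the assumption $\rho>0$ by a condition on the game. It includes a margin because aspirations move during the search.

**Definition 3 - Trap-Free Game** Fix $\varepsilon,\sigma>0$ and a set $R$ of aspiration vectors. A game is *σ-trap-free on $R$* if the following holds. Take any $\alpha\in R$ with $\varepsilon/2\le g(\alpha)\le\varepsilon$, and for each $a\in A$ any $\alpha(a)\in R$ with $\|\alpha(a)-\alpha\|_\infty\le\sigma$. Then the pattern $U(a)=\{i:u_i(a)<\alpha_i(a)\}$ is trap-free.

## The S-Algorithm in Trap-Free Matrix Games

We first find a memory that suffices. We then build a sequence of subcubes that makes search as unlikely to succeed as possible, and turn it into games in which the S-Algorithm fails.

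### A sufficient learning rate

The first lemma limits the amount of randomization along a route that has no shortcuts.

**Lemma 1.** *Let $Q_1,\dots,Q_L$ be subcubes, each containing a point that lies in no earlier one. Then $\sum_j\dim Q_j\le nm^{n-1}$, and hence $\prod_j|Q_j|\le K$.*

*Proof.* Evaluating the indicator functions of the $Q_j$ at the given points yields a triangular matrix with unit diagonal. These functions are therefore linearly independent.

For $x\in A$, let $f_x(a)=\prod_{i:\,x_i\ne m}\mathbf 1[a_i=x_i]$, and let $\nu(x)$ count the coordinates of $x$ equal to $m$. Since $\mathbf 1[a_i=m]=1-\sum_{v<m}\mathbf 1[a_i=v]$, the indicator of a subcube of dimension at least $d$ lies in the span of $\{f_x:\nu(x)\ge d\}$. Thus

$$\#\{j:\dim Q_j\ge d\}\le\#\{x:\nu(x)\ge d\}.$$

Summing over $d=1,\dots,n$ gives $\sum_j\dim Q_j\le\sum_x\nu(x)=nm^{n-1}$. □

**Lemma 2.** *For each $a\in A$, let $\mathcal U(a)$ be a nonempty family of sets of agents, and suppose every pattern selected from these families is trap-free. Let the dissatisfied set at each time be any function of the history. Then, from any start, with probability at least $1/K$ there is a time $t$ within $N-1$ moves at which the dissatisfied set is empty or is not in $\mathcal U(a^t)$.*

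*Proof.* Let $Z_0=\emptyset$. Let $Z_{l+1}$ consist of those $a$ for which $Q(a,F)$ meets $Z_l$ for every nonempty $F\in\mathcal U(a)$. These sets increase and stabilize by $l=N$. Each $a\notin Z_N$ has a nonempty $F\in\mathcal U(a)$ with $Q(a,F)\cap Z_N=\emptyset$. If $Z_N\ne A$, selecting these sets gives a pattern that is not trap-free. Hence $Z_N=A$.

Define the level of $a$ as the least $l$ with $a\in Z_l$. Consider the route that always moves to a point of least level in the current subcube, and stops when the stated event occurs. Levels strictly decrease, so the route has at most $N-1$ moves. Each point chosen has lower level than every point of every earlier subcube. By Lemma 1, the route has probability at least $1/K$. □

**Theorem 1.** *Let the game be σ-trap-free on $R$, let $g(\alpha^0)\le0$, and let all payoffs and initial aspirations lie in an interval of length $\Delta$. Suppose $q\in(0,1)$ and*

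$$\tau\ \ge\ N\Delta\,\max\left\{\frac1\sigma,\ \frac2\varepsilon\Big(K\ln\frac1{1-q}+3\Big)\right\}. \tag{2}$$

*Then the probability that the agents settle on an ε-dominated solution, with aspirations in $R$ up to that time, is at most $1-q$.*

*Proof.* In one step, each aspiration changes by at most $\delta=\Delta/\tau$, and so does $g$. Call $t$ a *band time* if $\varepsilon/2\le g(\alpha^t)\le\varepsilon$. Let $t_1$ be the first band time, and let $t_{j+1}$ be the first one at or after $t_j+N$. Trial $j$ *succeeds* if by time $t_j+N-1$ the agents have settled or their aspirations have left $R$.

Suppose $\alpha^{t_j}\in R$. Let $\mathcal U(a)$ be the family of dissatisfied sets produced at $a$ by vectors of $R$ within $\sigma$ of $\alpha^{t_j}$. Since $N\delta\le\sigma$, Lemma 2 shows that the trial succeeds with conditional probability at least $1/K$.

Settling on an ε-dominated solution at time $t$ requires $g(\alpha^t)>\varepsilon$. At least $\varepsilon/(2\delta)-1$ band times must come first. By (2), this exceeds $NJ$, where $J=\lceil K\ln\frac1{1-q}\rceil$. So, on the event in the theorem, the first $J$ trials all take place and fail. This has probability at most $(1-1/K)^J\le1-q$. □

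### Staircases

We now show that Lemma 1 is attained by subcubes that the agents must traverse in order.

A *node* consists of a box $B$ (a product of nonempty sets of actions), a nonempty set $I$ of *active* agents, a *start agent* $i\in I$, and a *start point* $x\in B$. Inactive agents have one action in $B$. An active agent $l$ has $b_l$ actions, and we call these numbers the *sides*. We require that the sides differ by at most one and that $b_i$ is a shortest side. Table 2 processes a node and produces an ordered list of leaves.

| To process a node $(B,I,i,x)$: |
|---|
| 1. If only one agent is active or all sides equal 1, the node is a *natural leaf*. Choose a *pivot* in $B$ and stop. |
| 2. Otherwise, let $k$ be the lowest-numbered active agent other than $i$ with a longest side. |
| 3. Process the *left child* $(\{a\in B:a_k=x_k\},\ I\setminus\{k\},\ i,\ x)$. Let $p$ be its last pivot. |
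| 4. Process the *right child* $(\{a\in B:a_k\ne x_k\},\ I,\ k,\ x')$, where $x'$ is a point of that box differing from $p$ only in coordinate $k$. |

Table 2: The staircase construction.

Both children are nodes. In particular, shortening a longest side makes it a shortest side. We also allow a node that is not a natural leaf to be *cut*, meaning that it becomes a leaf and receives a pivot without being split.

Write $(B_j,I_j,p_j)$, for $1\le j\le L'$, for the boxes, active sets and pivots of the leaves in order. Let $Q_j=Q(p_j,I_j)$, which contains $B_j$. The *weight* of a node is

$$e(B,I)=\sum_{k\in I}\ \prod_{l\in I\setminus\{k\}}b_l.$$

A natural leaf has weight $|I|$, and every node has weight at most $n|B|$.

**Lemma 3.** *For any choice of cuts and pivots:*

*(a) The boxes $B_j$ partition the root box, and $Q_j\cap B_l=\emptyset$ for $l>j$.*

*(b) We have $p_{j-1}\in Q_j$ for $j\ge2$. The root's start point lies in $B_1$, and its start agent lies in $I_1$.*

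*(c) The weights of the leaves sum to the weight of the root.*

*Proof.* (a) Each split partitions a box. Suppose the last common ancestor of leaves $j<l$ is split along $k$. Then $a_k=x_k$ throughout $Q_j$, while $a_k\ne x_k$ throughout $B_l$.

(b) The first leaf below a node inherits its start point and start agent. At the last common ancestor of leaves $j-1$ and $j$, we have $p=p_{j-1}$, $x'\in B_j$ and $k\in I_j$. Hence $p\in Q_j$.

(c) Decreasing $b_k$ by one decreases the weight by exactly the weight of the left child. □

**Theorem 2.** *In every trap-free pattern and from every start, some route to a joint action satisfying all agents has probability at least $1/K$. The expected time to reach such a joint action is at most $NK$. For all $n,m\ge2$, there are a trap-free pattern and a start from which no such route has probability greater than $1/K$.*

*Proof.* The first two claims follow from Lemma 2 and its proof.

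For the last claim, process the root box $A$ with all agents active and no cuts. Lemma 3(c) gives $\prod_j|Q_j|=K$. Give $p_j$ rank $j+1$, and give the other points of $B_j$ rank $j$. Let the dissatisfied set be $I_j$ at rank $j\le L'$, and empty at $p_{L'}$.

By Lemma 3, a move from rank $j$ is uniform on $Q_j$, and $p_j$ is the only point of higher rank in $Q_j$. So the pattern is trap-free, and every route from rank 1 to $p_{L'}$ has probability at most $\prod_j|Q_j|^{-1}$. A point of rank 1 exists because $|B_1|=m$. □

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | (1,0), rank 2 | (0,1), rank 3 | (1,0), rank 2 |
| **2** | (0,1), rank 1 | (1,0), rank 4 | (0,0), rank 5 |
| **3** | (0,1), rank 1 | (0,1), rank 3 | (1,1), rank 6 |

Table 3: A staircase for $n=2$ and $m=3$, with payoff 0 to dissatisfied agents. The best route from rank 1 has probability $1/K=3^{-6}$.

### A family of slow games

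An unlikely route does not by itself imply a long search, because failed moves must also undo progress. We further need every agent's aspiration to fall during the search. This subsection arranges both. From here on $N$ is sufficiently large, $\varepsilon=1/50$, $\sigma=1/100$ and $z=\lceil N^{1/8}\rceil$.

Our games have $z$ *special* joint actions. One is the *target*, which pays $0.98$ to everyone. The others are *decoys*, which pay $0.95$ to everyone and so are ε-dominated. Every other joint action is *ordinary*: it pays 0 to a nonempty set $U(a)$ of agents and 1 to the rest. It is *null* if it pays 0 to everyone.

We call such a game a *decoy game* if it has one more property. From any joint action, and however the aspirations vary among positive values, some sequence of possible moves of bounded length leads to settling or to a null joint action.

Initial aspirations are *high* if all are positive and at least one is 1 or more. Positive aspirations stay positive, so the agents can settle only on special joint actions.

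**Lemma 4.** *A decoy game has the following properties.*

*(a) It is σ-trap-free on $R=(0,\infty)^n$.*

*(b) For each $\lambda<1$ and $h\ge1$ there is a $T_0$ such that, from any state with aspirations in $(0,h]^n$, the agents settle within $T_0$ steps with probability at least $N^{-T_0}$. In particular, they settle almost surely.*

*(c) Suppose initial aspirations are high, and let $s$ be the first time with $\alpha^{s+1}\le1$. For $t\le s$ we have $\max_i\alpha_i^t\ge1$, so the agents have not settled. From time $s$ on, the dissatisfied set at each ordinary $a$ is exactly $U(a)$.*

*Proof.* (a) If $\alpha>0$ and $g(\alpha)\ge0.01$, then $\alpha\le0.97$. So the target satisfies everyone in each pattern of Definition 3, and it is one move away from any null joint action.

(b) Unless they settle earlier, the agents can move to a null joint action, repeat it until $\alpha\le0.95$, and then move to the target. Every possible move has probability at least $1/N$.

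(c) The first claim follows from the definition of $s$. For $t\ge s$ we have $\alpha^{t+1}\le1$. An agent paid 1 at such a time has $\lambda\alpha_i^t+1-\lambda\le1$, and so is satisfied. □

**The basin.** We place a region at the foot of the staircase in which two teams take turns being satisfied. Let $r=\lfloor n/2\rfloor$ if $n\ge6$, and $r=1$ if $n\le5$. Put $M=m^r$, so that $m\le M\le\sqrt N$. The teams are $J_1=\{1,\dots,r\}$ and $J_2=\{r+1,\dots,2r\}$. For $\theta,v\in\{1,2\}$, let

$$X_{\theta,v}=\{a:a_i=v\text{ for all }i\in J_\theta\},$$

and let $X$ be the union of these four subcubes.

**The staircase.** All agents are active at the root, whose box we call $B^0$.

- If $n\le5$, then $m$ is large. Take $B^0=\{4,\dots,m\}^n$, start agent 1 and start point $(4,\dots,4)$. Put $p_0=(1,4,\dots,4)$.
- If $n\ge6$, take $B^0=A$ and start agent $n$. The start point $p_0$ has coordinate $2r$ equal to 2 and all other coordinates equal to 1.

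In both cases $p_0\in Q_1\cap X_{1,1}$, and $p_0$ lies in no other $X_{\theta,v}$. A node that is not a natural leaf is cut if either of the following holds:

- (W) It has exactly three active agents and a side of at least $m-2$.
- (X) The box of one of its children would be contained in $X$.

Neither rule ever applies when $n\le5$. No node has its box inside $X$, so we choose all pivots $p_1,\dots,p_{L'}$ outside $X$.

Let $d_j$ be the number of points of $Q_j$, other than $p_{j-1}$, that lie outside $B_j$ or inside $X$. These will be the moves that undo progress. Put $w_0=1$, $w_j=d_1\cdots d_j$ and $L^*=L'-2z$.

**Lemma 5.** *For every $j$, we have $d_j\ge2$ and $d_j-1\ge|Q_j|/(2m)$. Moreover, $L^*\ge1$ and $w_{L^*}\ge Ke^{-CN/m}$.*

*Proof.* **Individual leaves.** A node with at most two active agents has all sides at most $m-3$. This follows from the choice of $B^0$ when $n\le5$, and from rule (W) when $n\ge6$. So a leaf with one active agent and side $b$ has $d_j\ge m-b-1\ge2$, and both inequalities hold.

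Every other leaf has $|Q_j|/m\ge4$, since a leaf with two active agents forces $m\ge4$. For these leaves it suffices to show $d_j\ge|Q_j|/m-1$.

If $n\le5$ or $j\ge2$, the start agent's side is at most $m-1$. Indeed, moving to a right child shortens the side of the new start agent, and moving to a left child keeps that agent. Hence $d_j\ge|Q_j|-|B_j|-1\ge|Q_j|/m-1$.

If $n\ge6$ and $j=1$, the first $r$ left moves would lead to the box $X_{1,1}$. The nodes before it have at least four active agents, so one of them is cut by rule (X). That leaf has $B_1=Q_1$, and at least a fraction $1/m$ of it lies in $X$. Again $d_1\ge|Q_1|/m-1$.

**Lost weight.** We claim that the natural leaves have total weight at least $nm^{n-1}-O(m^{n-2})$. For $n\le5$, their total weight is $n(m-3)^{n-1}$, as required. Let $n\ge6$.

A leaf cut by (X) has $|B_j|\le m|B_j\cap X|$. Such leaves have total weight at most

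$$nm|X|\le4nm^{n+1-r}\le4n\,2^{3-r}m^{n-2}=O(m^{n-2}).$$

To count the leaves cut by (W), put $\kappa=\min(m-1,3)$ and $y_l=b_l-(m-\kappa)$. Let $f$ be the elementary symmetric polynomial of degree $|I|-3$ in $(y_l)_{l\in I}$. A proper ancestor of such a leaf has $|I|\ge4$ and longest side at least $\max(2,m-2)$. Thus all its $y_l$ are nonnegative, and $y_k\ge1$ for the agent along which it is split. Its value of $f$ is the sum of the nonnegative values of its two children.

Each leaf cut by (W) has $f=1$. Their number is therefore at most the value at the root, $\binom n3\kappa^{n-3}$. Each has weight at most $3m^2$. Since $\kappa\le\min(3,3m/4)$, their total weight is at most

$$9\binom n3(3/4)^{n-4}m^{n-2}=O(m^{n-2}).$$

Lemma 3(c) now proves the claim. Because $\ln m\le m$, it follows that

$$\prod_{j\text{ natural}}|Q_j|\ge Ke^{-O(N/m)}. \tag{3}$$

Also, $nm\to\infty$ as $N\to\infty$, so $L'\ge m^{n-1}/2\ge\sqrt N/2>2z$.

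**From $|Q_j|$ to $d_j$.** A natural leaf with at least two active agents has $|B_j|=1$, so $d_j/|Q_j|\ge1-2/m^2\ge e^{-4/m^2}$. There are at most $N$ such leaves.

Group the leaves with one active agent by their highest ancestor with two active agents. Let that ancestor have longest side $S$, where $2\le S\le m-3$. By Table 2, each side $b\le S$ occurs at most twice in its group. The group's contribution to $\sum_j\ln(|Q_j|/d_j)$ is therefore at most

$$2\sum_{b=1}^{S}\ln\frac m{m-b-1}\le\frac{18S^2}{m}.$$

To verify this, note that each logarithm is at most $4S/m$ if $S+1\le m/2$. Otherwise $m\le3S$, and the left side is at most $2\ln(m^m/m!)\le2m$.

These ancestors have disjoint boxes, each of size at least $S(S-1)\ge S^2/2$. All groups together thus contribute at most $36N/m$. With (3), this gives $w_{L'}\ge Ke^{-O(N/m)}$. Dropping the last $2z$ factors costs at most $N^{2z}=e^{O(N/m)}$, since $N/m\ge\sqrt N$. □

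**The game $G_L$.** Fix $1\le L\le L^*$. Among $p_{L+1},\dots,p_{L+2z}$, choose $z$ points of the same parity as the special joint actions. Define a rank $\ell(a)$ by the first of the following rules that applies.

1. The point $p_j$ has rank $j+1$ for $0\le j\le L$.
2. Points in $X$ or outside $B^0$ have rank 0.
3. Points of $B_j$ have rank $j$ for $1\le j\le L$.
4. Special points have rank $L+2$.
5. All remaining points have rank $L+1$.

At rank $j\in\{1,\dots,L\}$, put $U(a)=I_j$. Points of rank $L+1$ are null.

Each point of $Y=X\setminus\{p_0\}$ has a winning team. On $X_{1,v}\cap X_{2,v'}$, team 1 wins if $v=v'$, and team 2 wins otherwise. On the rest of $X_{\theta,v}$, team $\theta$ wins. Let $Y_\theta$ be the part of $Y$ won by team $\theta$. There, $U(a)$ is the complement of $J_\theta$.

Any other point of rank 0 is a *feeder*. Feeders exist only when $n\le5$. For a feeder $a$, choose $i$ with $a_i\le3$, and let $U(a)$ contain all agents except $i$.

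When the dissatisfied set is $U(a)$, the moves are as follows.

- From rank $j\in\{1,\dots,L\}$, the move is uniform on $Q_j$. Exactly one point of $Q_j$ has higher rank, namely $p_j$, and exactly $d_j$ have lower rank.
- From $Y_\theta$, the move is uniform on some $X_{\theta,v}$. It enters $Y_{3-\theta}$ with probability $1/M$, reaches $p_0$ with probability at most $1/M$, and otherwise stays in $Y_\theta$.
- From a feeder, the move stays at rank 0 and enters $Y$ with probability at least $2/m$.

The game $G_L$ is a decoy game. With positive aspirations, all the moves above remain possible. From a special point at which they have not settled, the agents can move to the other parity. Within $Y$, they can pass around the cycle $X_{1,1},X_{2,2},X_{1,2},X_{2,1}$. From $X_{1,1}$ they can follow $p_0,\dots,p_L$, and $p_L$ is null. This takes at most $L+6$ moves in all.

The next lemma says that the staircase is hard to climb, that play returns quickly to the basin, and that every agent is paid 0 often. Put $H=5M+2m(L+3)$. The *drift* of a function is its expected change in one move.

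**Lemma 6.** *Consider play in $G_L$ in which the dissatisfied set at each ordinary $a$ is $U(a)$.*

*(a) From rank at most $L$, the expected time to reach rank $L+1$ is at least $w_L$. From rank 0, the probability of reaching it within $t$ steps is at most $t/w_L$.*

*(b) From any start, the expected time until the agents enter $Y$ or settle is at most $H$.*

*(c) For each agent $i$ there is a function $V:A\to[0,H]$ whose change $\xi$, in a move from any $a$ at which the agents have not settled, satisfies*

$$\mathbb E\,\xi\le14-15u_i(a),\qquad \mathbb E\max(\xi,0)\le14.$$

*Proof.* (a) Let $\Phi(a)=\sum_{0\le j<\ell(a)}w_j$. Its drift is at most 1 at rank 0. At rank $j\in\{1,\dots,L\}$, it is at most $(w_j-d_jw_{j-1})/|Q_j|=0$. The value of $\Phi$ at rank $L+1$ exceeds its value at every lower rank by at least $w_L$. Both claims follow by optional stopping.

(b) Let $\psi=0$ on $Y$ and $\psi(a)=2m(\ell(a)+1)$ elsewhere. Outside $Y$, its drift is at most:

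- $-4$ at a feeder;
- $-2m(d_j-1)/|Q_j|\le-1$ at rank $j\in\{1,\dots,L\}$, by Lemma 5;
- $2mz/N\le1$ at rank $L+1$;
- $-2m/3\le-1$ at an unsettled special point, by parity.

A move from rank $L+1$ enters $Y$ with probability at least $|X_{2,1}|/N=1/M$. So the expected number of such moves before entering $Y$ is at most $M$. Optional stopping bounds the expected time by $\max\psi+2M\le H$.

(c) Choose $\theta$ with $i\notin J_\theta$. Let $V=0$ on $Y_\theta$ and $V=5M+\psi$ elsewhere.

On $Y_\theta$, we have $u_i=0$, $\xi\ge0$ and $\mathbb E\xi\le5+(5M+4m)/M\le14$. On $Y_{3-\theta}$, we have $\mathbb E\xi\le-5+4m/M\le-1$ and $\mathbb E\max(\xi,0)\le4$.

Outside $Y$, $\xi$ is at most the change in $\psi$, whose positive part has mean at most 2. By (b), $\mathbb E\xi\le-1$ there, except at rank $L+1$, where $\mathbb E\xi\le1$ and $u_i=0$. □

### Convergence to ε-dominated solutions

We first show that no learning rate makes the search fast.

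**Theorem 3.** *For all sufficiently large $N$, there is a game with payoffs in $[0,1]$, σ-trap-free on $(0,\infty)^n$, with the following property. For every $\lambda\in(0,1]$ and all high initial aspirations, the expected time for the S-Algorithm to settle is at least $(cN)^{N/m}$.*

*Proof.* Take $G_L$ with $L=L^*$, and let $s$ be as in Lemma 4(c). If $s=\infty$, the agents never settle. Otherwise they have not settled at time $s$.

From an unsettled special point, they move to an ordinary point with probability at least $1/3$. From rank $L+1$, they move to a lower rank with probability at least $1/N$. So, with probability at least $1/(3N)$, they are at rank at most $L$ at one of the times $s,s+1,s+2$. They must then reach rank $L+1$ before settling.

By Lemmas 5 and 6(a), the expected time is at least $w_{L^*}/(3N)\ge Ke^{-O(N/m)}$. □

Next we show that aspirations stay low throughout the search.

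**Lemma 7.** *Run the S-Algorithm in $G_L$ with $\lambda<1$ and $\alpha^0\in(0,1]^n$. For each agent $i$ and each $t\ge5\tau$,*

$$\Pr\big(\text{the agents have not settled before }t,\text{ and }\alpha_i^t>0.95\big)\le2\exp\Big(-\frac{\tau}{10^4H}\Big).$$

*Proof.* Take $V$ from Lemma 6(c). Put $\xi_s=V(a^{s+1})-V(a^s)$, $v_s=14-15u_i(a^s)\ge-1$ and $\zeta=10^{-3}$.

Before settling, and conditionally on the past, $\mathbb E|\xi_s|\le28-\mathbb E\xi_s$. Let $0\le\gamma\le\zeta/H$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E\,e^{\gamma\xi_s}\le1+\gamma\big(\mathbb E\xi_s+\zeta\,\mathbb E|\xi_s|\big)\le1+\gamma\big((1-\zeta)v_s+28\zeta\big)\le e^{\gamma(v_s+29\zeta)}.$$

Consequently $\mathbb E\,e^{\zeta\Sigma/H}\le1$, where

$$\Sigma=\sum_s\lambda^{t-1-s}(\xi_s-v_s-29\zeta)$$

and the sum runs over those $s<t$ at which the agents have not settled.

On the event in the lemma, the sum runs over all $s<t$. Summation by parts gives $\sum_s\lambda^{t-1-s}\xi_s\ge-H$. Since $\lambda^t\le e^{-5}<0.007$ and $\alpha_i^t>0.95$, we have $\sum_s\lambda^{t-1-s}u_i(a^s)>0.943\,\tau$. Also $\sum_s\lambda^{t-1-s}\le\tau$. Hence

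$$\Sigma\ge-H+(14.145-14.029)\tau\ge-H+\tau/10.$$

Markov's inequality completes the proof. □

**Theorem 4.** *Let $N$ be sufficiently large, and let $\lambda\in(0,1)$ have memory $\tau\le(cN)^{N/m}$. There is a game with payoffs in $[0,1]$, σ-trap-free on $(0,\infty)^n$, with the following property. From all high initial aspirations, the S-Algorithm settles on a $\frac1{50}$-dominated solution with probability at least $1-CN^{-1/8}$.*

*Proof.* We give a decoy game for each of two ranges of $\tau$. Lemma 4 then provides trap-freeness and almost sure settling.

**Case 1: $\tau\le N^{3/4}$.** Fix any target. At least half of all joint actions differ from it in at least $n/2$ coordinates. Choose the decoys among these, all with the same parity, and make every other joint action null.

From an unsettled decoy, the next point is the target with probability at most $N^{-1/2}$, and it is null with probability at least $1/4$. An unsettled target can be left in one move. So this is a decoy game.

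Let $s$ be the first time with $\alpha^{s+1}\le0.98$. This is a stopping time, because $\alpha^{s+1}$ is determined at time $s$. Some aspiration exceeds $0.98$ at time $s$, so the agents have not settled and $a^s$ is not the target. From then on, the probability of playing the target before a null point is at most $4N^{-1/2}$.

If a null point is played, the next $\lceil\tau\rceil$ points are also null, except with probability at most $z\lceil\tau\rceil/N$. All aspirations are then below $0.95$. The next special point is uniform among the $z$ special points, and the agents settle on it. Thus they settle on the target with probability at most

$$4N^{-1/2}+z\lceil\tau\rceil/N+1/z=O(N^{-1/8}).$$

**Case 2: $\tau>N^{3/4}$.** By Lemma 5, $N\tau\le w_{L^*}$ if $c$ is small enough. Use $G_L$, where $L$ is least with $w_L\ge N\tau$. Since every $d_j\ge2$,

$$L=O(\ln\tau),\qquad H=O(\sqrt N\ln\tau)=O(\tau^{2/3}\ln\tau). \tag{4}$$

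Restart the clock at the time $s+1$ of Lemma 4(c). Now $\alpha^0\in(0,1]^n$ and $\max_i\alpha_i^0\ge\lambda$. Play passes through three stages.

*Play enters the basin.* For $t\le\tau/100$, we have $\max_i\alpha_i^t\ge\lambda^{t+1}>0.98$, so the agents cannot settle. By Lemma 6(b) and (4), they enter $Y$ during this period, except with probability $O(H/\tau)=O(N^{-1/8})$.

*The search fails while aspirations fall.* Let $t^*=\lceil5\tau\rceil$. By Lemma 6(a), play does not reach rank $L+1$ within $t^*$ steps of entering $Y$, except with probability at most $t^*/w_L=O(1/N)$. Outside these exceptions, $a^{t^*}$ is ordinary.

*The agents accept the first special point they find.* Consider the pattern that equals $U(a)$ at ordinary points and is empty at special points. Its chain enters special points only from null points. From an ordinary start, it is therefore absorbed at the target with probability exactly $1/z$.

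From any start, this chain is absorbed within $L+7$ moves with probability at least $N^{-(L+7)}$. It is therefore absorbed within $T=(L+7)N^{L+8}$ moves, except with probability at most $1/N$.

Couple the S-Algorithm to this chain from time $t^*$. They agree as long as $\alpha^t\le0.95$. By Lemma 7, the coupling fails before absorption and within $T$ moves with probability at most

$$2n(T+1)\exp\big(-\tau/(10^4H)\big).$$

By (4), $\ln(nT)=O(\ln^2\tau)$, while $\tau/H$ is at least a constant times $\tau^{1/3}/\ln\tau$. So this probability is at most $1/N$ for large $N$.

Adding the exceptional probabilities, the agents settle on a decoy with probability $1-O(N^{-1/8})$. □

### Discussion on the learning rate

Fix $q\in(0,1)$, keep $\varepsilon=1/50$ and $\sigma=1/100$, and start all aspirations at 1. Consider all games with payoffs in $[0,1]$ that are σ-trap-free on $(0,\infty)^n$, a set that aspirations never leave. By Theorems 1 and 4, the memory needed to keep the probability of settling on an ε-dominated solution at most $1-q$ in all these games is

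$$\frac1{1-\lambda}=\big(\Theta(N)\big)^{N/m}\qquad\text{as }N\to\infty.$$

This is $2^{(n-O(1))2^{n-1}}$ for two actions, and $m^{2m}e^{\pm O(m)}$ for two agents.

In the games of Theorem 4, a memory satisfying (2) leads to the target with probability at least $q$, by Theorem 1 and Lemma 4(b). The failure is thus caused by the learning rate alone. It does not contradict a statement conditional on $\rho$. It shows that a formula of the form (1) can hold throughout this class only if $\rho$ is doubly exponentially small in $n$.

## Satisficing with Trembles

The S-Algorithm with Trembles (SAwT) of Crandall and Goodrich (2004) adds one step to Table 1. When $0\le u_i(a^t)-\alpha_i^{t+1}<\phi$, agent $i$ independently raises its aspiration with probability $\eta$. We take the raised value to be a fixed $h>1$, which is above every payoff.

Their guarantee is obtained by choosing $\lambda$ and then making $\eta$ small. The next theorem shows that this choice of $\lambda$ faces the same lower bound.

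**Theorem 5.** *Take $N$, $\lambda$ and the game from Theorem 4. Fix $\phi>0$, $h>1$ and initial aspirations in $(0,h]^n$. For all sufficiently small $\eta>0$, the upper long-run fraction of time that SAwT spends on ε-PE solutions is almost surely $O(N^{-1/8})$.*

*Proof.* Following Crandall and Goodrich, divide play into epochs. A search stage lasts until all agents are satisfied. A convergence stage then lasts until the next tremble. Every epoch after the first begins with high aspirations.

Let $\eta\le1/2$. By Lemma 4(b), from any state the search ends within $T_0$ steps with probability at least $(2^nN)^{-T_0}$. Its length therefore has an exponential tail and mean at most some $T_1$ independent of $\eta$. A tremble occurs during the search with probability at most $n\eta T_1$. By Theorem 4, each search after the first ends away from a decoy with conditional probability at most $b=CN^{-1/8}+n\eta T_1$.

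Choose $T_2$ with $\lambda^{T_2}<\phi$, and let $p=1-(1-\eta)^n$. After $T_2$ steps of a convergence stage, every agent is eligible to tremble. The stage thus has an exponential tail and mean between $1/p$ and $T_2+1/p$.

Conditionally on the past, each epoch after the first has expected length at least $1/p$. Its expected number of steps away from decoys is at most $T_1+b(T_2+1/p)$. Epoch lengths have uniformly bounded conditional second moments. The strong law for martingale differences therefore applies, and an unfinished last epoch is negligible. The upper long-run fraction of time away from decoys is at most

$$pT_1+b(1+pT_2).$$

This tends to $CN^{-1/8}$ as $\eta\to0$. Since decoys are ε-dominated, the theorem follows. □

## Discussion

Satisficing agents hold on to acceptable actions, and this can steer their joint search away from a solution that all of them would accept. Uniform search finds a given joint action in $N$ expected steps. Satisficing search can take $(cN)^{N/m}$ steps even without traps, and in the worst case aspirations must fall on the same time scale.

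These bounds concern the worst case. Our games have many tied payoffs, the game in Theorem 4 depends on $\lambda$, and Theorem 5 covers only rare trembles. We have not optimized the constants, and we make no claim about typical games or about rules that experiment while satisfied. For the S-Algorithm, a guarantee polynomial in the size of the payoff matrix needs a stronger assumption than the absence of traps.
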